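# A SHORT PROOF OF FELDMAN'S "TWO-ARMED BANDIT" THEOREM

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Two experiments $A$, $B$ have known densities $p_1$, $p_2$ in an unknown order. One of them is observed at each trial, and a trial on the experiment with density $p_2$ counts as a mistake. Feldman proved that, for any prior and any number of trials, the expected number of mistakes is minimized by always choosing the experiment which is currently more likely to have density $p_1$. We prove this by running two procedures on the same data and letting them exchange continuations when their sample sizes first agree again. The exchange replaces the recurrence for the difference of risks, and the inductive study of that recurrence, on which the earlier proofs known to us depend. It also gives short proofs of two known extensions.

**1. Introduction.** Let $p_1$, $p_2$ be probability densities with respect to a measure $\lambda$ on an arbitrary sample space $(T,\mathfrak B)$. The problem of Feldman [5] is specified as follows:

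(i) under the hypothesis $H_A$ the experiments $(A,B)$ have densities $(p_1,p_2)$, and under $H_B$ they have densities $(p_2,p_1)$;

(ii) $H_A$ has prior probability $\xi\in[0,1]$, and, given the hypothesis, each trial yields a fresh independent observation on the experiment chosen;

(iii) the number $N$ of trials is fixed, and is finite or infinite;

(iv) the risk is the expected number of mistakes, a mistake being a trial on $B$ under $H_A$ or on $A$ under $H_B$.

A *procedure* chooses each experiment as a measurable function of the record of earlier choices and outcomes. The risk of a randomized procedure is an average of risks of nonrandomized ones, so only the latter need be considered. Write $\xi_n$ for the posterior probability of $H_A$ after $n$ trials, with $\xi_0=\xi$. A procedure is *myopic* if trial $n+1$ is made on $A$ when $\xi_n>\frac12$ and on $B$ when $\xi_n<\frac12$, ties being settled in any way. Feldman's theorem says that myopic procedures are optimal. Special cases had been obtained by Bradt, Johnson and Karlin [2].

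The whole difficulty is to show that $\Delta_N(\xi)$, the advantage of beginning with $A$ rather than $B$, is monotone in $\xi$. This has been done in the following ways.

(a) Feldman writes out the dynamic programming equations and shows that the openings $AB$ and $BA$ are equally good. From this he derives a recurrence expressing $\Delta_{N+1}$ through $\Delta_N$ (see also [1], equation (7.1.1)). He carries monotonicity through the recurrence by proving that the posterior is stochastically increasing in the prior.

(b) The method of Rodman [11], as used for two experiments by Chen, Lin and Zhang [4], keeps the recurrence but replaces $(\xi,1-\xi)$ by unnormalized weights. This makes the stochastic ordering unnecessary, and gives the simplest earlier proof known to us.

Related results on optimal rules with two hypotheses are due to Kelley [8], Keener [7] and Camargo [3].

In Section 2 the monotonicity is proved for each $N$ directly. The proof uses no recurrence and no induction, and neither the densities nor Bayes' formula appear in it. The theorem then follows from symmetry and the principle of optimality.

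The ingredients are familiar. The representation of procedures as lattice paths is used by Mandelbaum [9]. Exchanging two paths at their first meeting is the device of Karlin and McGregor [6], and the resulting inequality is of the kind used by Topkis [12] to compare optima at two parameter values. Feldman's comparison of $AB$ with $BA$ concerns the earliest possible meeting. What we have not seen elsewhere is the use of this exchange between procedures evaluated at two different priors.

Section 3 treats infinitely many trials. Section 4, which is not needed for Feldman's theorem, varies conditions (i) and (iv).

**2. The finite case.** Let the outcomes be drawn in advance as two lists, $X_1,\dots,X_N$ for $A$ and $Y_1,\dots,Y_N$ for $B$. Under each hypothesis the entries are independent, with the densities given in (i). A trial reads the first unread entry of the chosen list. After $i$ trials on $A$ and $j$ on $B$ we say that a procedure is at *position* $(i,j)$. We note one property of this description.

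(P) *The entries $X_1,\dots,X_i,Y_1,\dots,Y_j$ determine, measurably, whether a given procedure passes through $(i,j)$ and, if it does, its record up to that point.*

To see this, run the procedure on these entries, stopping if it asks for any other. It passes through $(i,j)$ exactly when it completes $i+j$ trials. By (P) the next entry read is, under each hypothesis, a fresh observation, so the lists reproduce the sampling scheme (ii).

Let $a(\pi)$ be the number of the $N$ trials which $\pi$ makes on $A$, and let $E_A$, $E_B$ denote expectation under $H_A$, $H_B$. The risk of $\pi$ is

$$R_N(\xi,\pi)=\xi\,E_A[N-a(\pi)]+(1-\xi)\,E_B[a(\pi)]. \tag{1}$$

Let $R_N^A(\xi)$ and $R_N^B(\xi)$ be the infima of (1) over procedures beginning with $A$ and with $B$ respectively, and put $\Delta_N=R_N^B-R_N^A$.

LEMMA 2.1. *For each finite $N\ge1$, $\Delta_N(\xi)$ is nondecreasing in $\xi$.*

PROOF. Take any procedure $\pi$ beginning with $B$ and any procedure $\sigma$ beginning with $A$, and run both on the same lists. Say that they *meet* at time $n$, $1\le n\le N$, if they are at the same position after $n$ trials. Define

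$\pi'$: make the choices of $\sigma$ up to the first meeting, and those of $\pi$ afterwards;

$\sigma'$: make the choices of $\pi$ up to the first meeting, and those of $\sigma$ afterwards.

If there is no meeting, no change takes place. Both are legitimate procedures. Indeed, by (P), an experimenter following one of $\pi$, $\sigma$ can tell from the entries already read whether the other is at the same position. If it is, the experimenter knows its record and can carry on in its place.

Now $\pi'$ begins with $A$, $\sigma'$ begins with $B$, and

$$Z:=a(\pi')-a(\pi)=a(\sigma)-a(\sigma')\ge0. \tag{2}$$

For if there is a meeting, both differences are $0$. If there is none, both equal $a(\sigma)-a(\pi)$. This is positive, because the lead of $\sigma$ over $\pi$ in trials on $A$ starts at $1$, changes by at most $1$ at each trial, and never reaches $0$.

By (1) and (2), for $\eta\le\xi$,

$$
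\begin{aligned}
R_N(\xi,\pi)-R_N(\xi,\pi')&=\xi E_AZ-(1-\xi)E_BZ,\\
R_N(\eta,\sigma)-R_N(\eta,\sigma')&=-\eta E_AZ+(1-\eta)E_BZ.
\end{aligned}
$$

Adding, and recalling how $\pi'$ and $\sigma'$ begin, we get

$$R_N(\xi,\pi)+R_N(\eta,\sigma)\ \ge\ R_N^A(\xi)+R_N^B(\eta)+(\xi-\eta)(E_AZ+E_BZ). \tag{3}$$

The last term is nonnegative. Dropping it and taking infima over $\pi$ and $\sigma$ gives $R_N^B(\xi)+R_N^A(\eta)\ge R_N^A(\xi)+R_N^B(\eta)$, that is, $\Delta_N(\xi)\ge\Delta_N(\eta)$. ∎

THEOREM 2.1 (Feldman). *Under* (i)–(iv), *for every finite $N$ and every prior $\xi$, every myopic procedure has minimum risk.*

PROOF. Interchanging the names of $A$ and $B$ shows that $\Delta_N(\frac12)=0$. By the lemma, $\Delta_N(\xi)\ge0$ for $\xi\ge\frac12$ and $\Delta_N(\xi)\le0$ for $\xi\le\frac12$. It is therefore enough to show that a myopic procedure is best among procedures with the same first choice.

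This follows by induction on $N$, the case $N=1$ being trivial. Procedures with the same first choice have the same chance of a mistake at the first trial. Given the first outcome, what remains is the problem with $N-1$ trials and prior $\xi_1$, in which the myopic continuation is optimal. ∎

This completes the proof for finite $N$. Feldman's argument also asserts that the monotonicity is strict, and this too can be read from (3).

COROLLARY 2.1. *Under* (i)–(iv), *$\Delta_N$ is strictly increasing for each finite $N\ge 1$. Hence for $\xi\ne\frac12$ the myopic first choice is the only optimal one.*

PROOF. Since $\Delta_N(1-\xi)=-\Delta_N(\xi)$, we need only compare priors $\frac12\le\eta<\xi$. Let $\pi$ begin with $B$ and continue myopically for the prior $\xi$. Let $\sigma$ be myopic for the prior $\eta$, with ties going to $A$. By Theorem 2.1, applied after the first trial, the left side of (3) equals $R_N^B(\xi)+R_N^A(\eta)$.

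Put $S=\{p_1\ge p_2,\ p_1>0\}$ and $\gamma=\int_S p_1\,d\lambda$. Then $\gamma>0$, since otherwise $p_1<p_2$ almost everywhere on $\{p_1>0\}$, and $p_2$ would have integral greater than $1$. If $X_1,\dots,X_N$ all lie in $S$, the posterior computed by $\sigma$ never decreases. In that case $\sigma$ never uses $B$, so it never meets $\pi$, and $Z\ge1$. Thus (3) gives $\Delta_N(\xi)-\Delta_N(\eta)\ge(\xi-\eta)\gamma^N>0$. ∎

**3. The infinite case.** The argument here is that of [5], Section 3, expressed in terms of the posterior. It is included for completeness. Put $\rho=\int(p_1p_2)^{1/2}\,d\lambda$. By the Schwarz inequality, $\rho<1$ when $p_1$, $p_2$ define different distributions.

THEOREM 3.1 (Feldman). *Under* (i)–(iv) *with $N=\infty$, every myopic procedure has minimum risk. If $\rho<1$, this risk is at most $[\xi(1-\xi)]^{1/2}/(1-\rho)$.*

PROOF. By monotone convergence, the risk of any procedure is the limit of its risks over the first $N$ trials. A myopic procedure minimizes each of these, and therefore minimizes the limit.

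Let $h(x)=[x(1-x)]^{1/2}$. Given the first $n$ trials, a myopic procedure makes a mistake at the next with probability $\min(\xi_n,1-\xi_n)\le h(\xi_n)$. Let $m$ be the conditional density of the next outcome $t$. It is a mixture of $p_1$ and $p_2$, so $p_1p_2=0$ wherever $m=0$. Whichever experiment is chosen, Bayes' formula gives

$$h(\xi_{n+1})=h(\xi_n)\,[p_1(t)p_2(t)]^{1/2}/m(t). \tag{4}$$

Integrating against $m$, we obtain $Eh(\xi_{n+1})=\rho\,Eh(\xi_n)$. The risk is therefore at most $h(\xi)\sum_{n\ge0}\rho^n$. ∎

**4. Other hypotheses and other criteria.** In this section $N$ is finite.

*Asymmetric hypotheses.* Replace (i) by the condition that $(A,B)$ have arbitrary densities $(p_1,p_2)$ under $H_A$ and $(q_1,q_2)$ under $H_B$, and keep the risk (iv). Lemma 2.1 made no use of symmetry and remains true. Each function (1) has slope at most $N$ in absolute value, so $\Delta_N$ is continuous. Also $\Delta_N(0)=-1$ and $\Delta_N(1)=1$, so $\Delta_N$ has a zero $c_N\in(0,1)$. The induction in Theorem 2.1 now shows that it is optimal, with $k$ trials left, to choose $A$ if the posterior is at least $c_k$ and $B$ otherwise. This is the threshold rule stated in [5], Section 5.

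*Expected utility.* Restore (i), and suppose that the observations are real. The following is the sufficiency part of the theorem of Chen, Lin and Zhang [4], for bounded utilities.

THEOREM 4.1. *Assume* (i) *and* (ii), *and let $\varphi$ be a bounded Borel function such that*

$$\int\varphi(u+t)\,p_1(t)\,d\lambda(t)\ \ge\ \int\varphi(u+t)\,p_2(t)\,d\lambda(t)\qquad\text{for all real }u. \tag{5}$$

*Then, for finite $N$, every myopic procedure maximizes the expected value of $\varphi$ at the sum of the $N$ observations.*

PROOF. Write $s_{i,j}=X_1+\dots+X_i+Y_1+\dots+Y_j$ and $U(\pi)=\varphi(s_{a(\pi),N-a(\pi)})$, and take $-U$ as the loss. In the construction of Lemma 2.1, the final positions of $\pi'$, $\sigma'$ are those of $\pi$, $\sigma$ in some order. Hence

$$D:=U(\pi')-U(\pi)=U(\sigma)-U(\sigma'),$$

and (3) holds with last term $(\xi-\eta)(E_AD-E_BD)$. Since $a(\pi)\le a(\pi')$, telescoping gives

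$$D=\sum_{\substack{i,j\ge0\\ i+j=N-1}}\mathbf 1\{a(\pi)\le i<a(\pi')\}\,\bigl[\varphi(s_{i,j}+X_{i+1})-\varphi(s_{i,j}+Y_{j+1})\bigr]. \tag{6}$$

In $N$ trials any procedure must ask for an entry other than the $N-1$ entries $X_1,\dots,X_i,Y_1,\dots,Y_j$. It ends with at most $i$ trials on $A$ exactly when its first such request is for $Y_{j+1}$. These $N-1$ entries therefore determine the indicator in (6). Conditioning each term on them and using (5), we find $E_AD\ge0\ge E_BD$.

Thus Lemma 2.1 holds for the new loss. The proof of Theorem 2.1 now applies, with the induction made simultaneously for all translates $\varphi(u+\cdot)$, each of which satisfies (5). ∎

Suppose in particular that the experiments are Bernoulli and that $p_1$ has the larger probability of success. Taking $\varphi=\mathbf 1_{[k,\infty)}$ shows that myopic procedures maximize the probability of at least $k$ successes. This is the two-armed case of a conjecture of Nouiehed and Ross [10], established in [4].
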